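# The Low-Light Threshold of Poisson Total Variation Restoration by Iterated Conditional Expectations and by Posterior Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson TV-ICE was introduced by Abergel, Louchet, Moisan and Zeng to denoise low-light images with an anisotropic total variation prior. We determine how little light it can work with. A fixed nonconstant scene, Riemann integrable and bounded away from zero, is observed on a grid of side $n\to\infty$ in dimension $d\ge2$. The mean photon count is $\rho\le1$ per pixel, and the total tends to infinity. We prove that TV-ICE can be tuned to recover the scene in $L^1$ if and only if $\rho\gg(\log n/n)^2$. The lower bound holds even if an oracle chooses the regularization parameter. The posterior mean TV-LSE has the same threshold. At the threshold, TV-ICE converges to the solution of an explicit obstacle problem, which gives the exact limit of its best error.

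**Keywords:** Poisson noise; total variation; iterated conditional expectation; posterior mean; consistency; entropic repulsion; obstacle problem.

## 1 Introduction

Total variation (TV) regularization [1] is a standard tool in photon-limited imaging [2]. Its Bayesian reading offers alternatives to energy minimization. Louchet and Moisan studied the posterior mean, TV-LSE [3], and then a cheaper fixed-point substitute, TV-ICE [4]. Motivated by astronomy and microscopy, Abergel, Louchet, Moisan and Zeng [5] adapted TV-ICE to Poisson noise, with results on convergence and on the absence of staircasing. They noted that the algorithm extends to higher dimensions, and left open its comparison with Poisson TV-LSE.

These results do not say how much light is needed for the output to resemble the scene. A coarse histogram recovers a fixed scene whenever the number of photons tends to infinity, however fine the grid. We are not aware of any consistency theorem for Poisson TV-ICE or TV-LSE on fine grids. Risk bounds such as [6] concern TV minimization under Gaussian noise.

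Two earlier works are closer to our question. Lassas and Siltanen [7] showed that a suitably scaled one-dimensional TV prior becomes Gaussian under grid refinement. Calder, Slepčev and Thorpe [8] studied the interpolation of sparse labels on graphs of scale $\varepsilon$. They found that a quadratic penalty has critical labeling rate $\varepsilon^2$, and that a penalty of exponent $p>1$ degenerates below $\varepsilon^p$. Extrapolating to $p=1$ would suggest that TV methods need about $1/n$ photons per pixel on a grid of side $n$.

We prove that the threshold is $(\log n/n)^2$ for both TV-ICE and TV-LSE, for positive scenes that may contain edges. In total photon numbers, this is $\log^2n$ for an image and $n\log^2n$ for a volume. The exponent $2$ appears because averaging makes the penalty act quadratically on small gradients. The logarithm comes from positivity, which lifts both estimates to a "black level" of order at least $(\log\lambda)/\lambda$, where $\lambda$ is the regularization parameter. This is a form of the entropic repulsion known for random surfaces [9]. Below the threshold, any $\lambda$ large enough to lower the black level also erases the scene.

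Section 2 states the results and bounds the black level and the noise. Section 3 treats TV-ICE by a comparison principle, and Section 4 treats TV-LSE by entropy inequalities. Section 5 concludes.

## 2 The low-light model

### 2.1 Definition

Fix $d\ge2$ and let $\Omega=\{1,\dots,n\}^d$, with $n\ge2$. Let $\mathcal N_x$ list the $2d$ neighbors of $x$, a neighbor outside $\Omega$ being replaced by $x$ (mirror condition). Write $\nabla_eu$ for the difference of $u$ along a grid edge $e$, and set
$$\mathrm{TV}(u)=\sum_e|\nabla_eu|,\qquad \Delta_nu(x)=\sum_{y\in\mathcal N_x}\big(u(y)-u(x)\big).$$
Given counts $v:\Omega\to\mathbb N$ and $\lambda>0$, the image $\hat u_{\rm LSE}$ is the mean of the density on $\mathbb R_+^\Omega$ proportional to $e^{-\lambda \mathrm{TV}(u)}\prod_xu(x)^{v(x)}e^{-u(x)}$. The recursion operator of [5] is
$$F(u)(x)=\frac{\int_0^\infty s^{v(x)+1}e^{-s-\lambda\sum_{y\in\mathcal N_x}|s-u(y)|}\,ds}{\int_0^\infty s^{v(x)}e^{-s-\lambda\sum_{y\in\mathcal N_x}|s-u(y)|}\,ds}.$$
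As in [5, Lemmas 2, 3 and 5],
$$F\text{ is nondecreasing in }u\text{ and }v,\qquad F(u+c)\le F(u)+c\quad(c\ge0).\tag{1}$$
These facts hold in every dimension, because multiplying a density by a nondecreasing factor cannot lower its mean. The relevant factors are $e^{\lambda(|s-a|-|s-a'|)}$ with $a\le a'$, then $s$, and $(s/(s+c))^{v(x)}\mathbf 1_{s>0}$.

Large constants $c$ satisfy $F(c)\le c$, since Fatou's lemma and dominated convergence give
$$\limsup_{c\to\infty}\int_{-c}^\infty z(1+z/c)^{v(x)}e^{-z-2d\lambda|z|}dz\le\int_0^\infty z(e^{-z}-e^z)e^{-2d\lambda z}dz<0.$$
Hence the iterates $F^k(0)$ increase to a fixed point, which is $\hat u_{\rm ICE}$.

We identify images with step functions on the $n^d$ cells of $Q=[0,1]^d$. Spatial integrals and $L^1$ norms are taken over $Q$.

**Definition 1 (low-light observation).** *A scene is a Riemann integrable function $f$ on $Q$ with $\inf f>0$ and $\int f=1$. Let $f_n(x)$ be its average on cell $x$. The counts $v(x)$ are independent Poisson variables with means $\rho f_n(x)$, where $\rho=\rho_n\le1$ and $N:=\rho n^d\to\infty$.*

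The scene is fixed, and $n\to\infty$, possibly along a subsequence. For either estimator, the best relative error is
$$\mathrm{Err}_n=\inf_{\lambda>0}\|\hat u/\rho-f\|_1 .$$
Here $\lambda$ may depend on both $v$ and $f$.

### 2.2 The threshold

**Theorem 1.** *In the setting of Definition 1, let $\hat u$ be $\hat u_{\rm ICE}$ or $\hat u_{\rm LSE}$, and let $\tau_n=\rho n^2/\log^2n$.*

*(a) If $\tau_n\to\infty$ and $\lambda=(n^2\log n/\rho^2)^{1/3}$, then $\|\hat u/\rho-f\|_1\to0$ in probability.*

*(b) If $\tau_n$ is bounded and $f$ is not a.e. constant, there is $c>0$ such that $\mathbb P(\mathrm{Err}_n\ge c)\to1$.*

*(c) If $\tau_n\to0$, then $\mathrm{Err}_n\ge\min_{a\in\mathbb R}\|f-a\|_1-o(1)$ with probability tending to one.*

To describe the critical case, put $\ell(g)=\int(g-f\log g)$. For $\tau,b>0$, let $g_{\tau,b}$ be the unique solution of the strictly convex problem
$$\min\Big\{\ell(g)+\frac1{2d\tau b^2}\int|\nabla g|^2\ :\ g\in H^1(Q),\ g\ge b\Big\},\tag{2}$$
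and set $g_{\tau,0}=1$.

**Theorem 2.** *In the setting of Definition 1, assume $\tau_n\to\tau\in(0,\infty)$. If $\log n/(d\lambda\rho)\to b\in[0,\infty)$, then $\|\hat u_{\rm ICE}/\rho-g_{\tau,b}\|_\infty\to0$ in probability. Moreover, for TV-ICE,*
$$\mathrm{Err}_n\longrightarrow\inf_{b\ge0}\|g_{\tau,b}-f\|_1\quad\text{in probability}.$$

Thus halving the black level $b$ multiplies the smoothing weight by four.

Throughout the proofs we use
$$\hat g=\hat u/\rho,\qquad T=\rho n^2,\qquad W=\lambda\rho,\qquad\alpha=W^2/T.$$
The letters $c,C$ denote positive constants independent of $n$.

### 2.3 The black level

**Proposition 1.** *For all $v$ and $\lambda$, both estimates are at least $1/(1+2d\lambda)$ at every pixel, and*
$$\min\hat u_{\rm ICE}\ge\frac{\log(\lambda/2)}{2d\lambda}.$$
*If at least half of the counts vanish, then also $\int\hat u_{\rm LSE}\ge\log(\lambda/2)/(4d\lambda)$.*

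*Proof.* Each one-pixel conditional density is $e^{-(1+2d\lambda)s}$ times a nondecreasing function, which gives the first bound. For the others, assume $\lambda>2$, and put $\theta=1/\lambda$ and $D=2d$.

Let $m=\lambda\min\hat u_{\rm ICE}$. At a minimizing pixel, lower the count to $0$ and all neighbors to the minimum. By (1),
$$0\ge\int_{-m}^\infty ze^{-\theta z-D|z|}dz=-\frac{4D\theta}{(D^2-\theta^2)^2}+\int_m^\infty ze^{-(D-\theta)z}dz\ge\frac{e^{-Dm}-2\theta}{D^2}.$$
Hence $Dm\ge\log(\lambda/2)$.

For TV-LSE, let $\pi$ be the posterior density of $w=\lambda u$, with marginal densities $\pi_x$. Adding a constant does not change TV, so $\sum_x\partial_x\pi\ge-\theta n^d\pi$ almost everywhere. Integration over $\mathbb R_+^\Omega$ gives $\sum_x\pi_x(0)\le\theta n^d$.

If $v(x)=0$, the conditional density of $w(x)$ at $0$ is at least $\exp(-\sum_{y\sim x}w(y))$, the sum being over adjacent pixels. Indeed, there are at least two such pixels, so the normalizing integral is bounded by one of the form $\int_{\mathbb R} e^{-|t-a|-|t-a'|}dt\le1$. Jensen's inequality, over the posterior and over the zero-count pixels, now gives
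$$\theta n^d\ge\tfrac12n^d\exp\Big(-4d\lambda\int\hat u_{\rm LSE}\Big).\qquad\square$$

### 2.4 The photon noise

Let $V=\sum_xv(x)$, and let $\xi$ be the zero-mean solution of
$$-\Delta_n\xi=v-\rho f_n-(V-N)/n^d.\tag{3}$$
Set $X=1+\|\xi\|_\infty$ and $Y=1+\max_e|\nabla_e\xi|$.

**Lemma 1.** *There are events $E_n$, with $\mathbb P(E_n)\to1$, on which, uniformly,*
$$V=N+o(N),\qquad X=o(\log^2n+\sqrt T\log n),\qquad Y\le C\log n,$$
*and $Y\le C$ whenever $\rho\le n^{-1/2}$.*

*Proof.* We use the cosine basis, as in [6]. The orthonormal eigenfunctions $\psi_k$ of $-\Delta_n$, for $k\in\{0,\dots,n-1\}^d$, have eigenvalues $\omega_k\ge4|k|^2/n^2$. They satisfy $\psi_k^2\le2^dn^{-d}$ and $(\nabla_e\psi_k)^2\le2^dn^{-d}\omega_k$. Summing over $k\neq0$, the Green function $G(x,y)=\sum_{k\ne0}\psi_k(x)\psi_k(y)/\omega_k$ obeys
$$|G|\le C\log n,\qquad\sum_yG(x,y)^2\le Cn^2,\qquad\sum_y(\nabla_eG(\cdot,y))^2\le C\log n.$$
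Also $|\nabla_eG(\cdot,y)|\le1$. To see this, sum $-\Delta_nG(\cdot,y)=\mathbf 1_{\{y\}}-n^{-d}$ over a superlevel set separating the ends of $e$. The outgoing drops are all positive and total at most $1$.

For coefficients $|a_y|\le A$, the Poisson Laplace transform gives
$$\log\mathbb E\,e^{t\sum_ya_y(v-\rho f_n)(y)}\le C\rho t^2e^{|t|A}\sum_ya_y^2 .$$
Apply this to $\xi(x)=\sum_yG(x,y)(v-\rho f_n)(y)$ with $t=\pm M/(\log n+\sqrt T)$. We get
$$\mathbb P\big(|\xi(x)|>\varepsilon\log n\,(\log n+\sqrt T)\big)\le C_Mn^{-\varepsilon M}.$$
Take $M=(d+1)/\varepsilon$, use a union bound, and let $\varepsilon\to0$ slowly. For $\nabla_e\xi$, argue likewise with $t=\pm1$, or with $t=\pm\frac14\log n$ when $\rho\le n^{-1/2}$. Finally, $V$ is Poisson with mean $N\to\infty$. $\square$

The rest of the argument is deterministic: we fix an arbitrary sequence of data $v\in E_n$. Two regimes will occur:

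- **(I)** $\tau_n\to\infty$ and $W=(T\log n)^{1/3}$, which is the choice in Theorem 1(a);
- **(II)** $\tau_n$ is bounded and $W\ge c\log n$.

In both regimes,
$$W\to\infty,\qquad XY=o(W^2),\qquad Y=o(W),\qquad\min(W^4,T^2)=o(Tn).\tag{4}$$
In (II) this is immediate from Lemma 1. In (I), use $W=\tau_n^{1/3}\log n$, $W^2=\tau_n^{1/6}\sqrt T\log n$, $Y=O(\tau_n^{1/6})$ and $T\le n^2$. Note also that $\alpha\to0$ in (I), while $\alpha\ge c/\tau_n$ in (II).

**Lemma 2.** *For either estimator, if $\tau_n$ and $\int\hat g$ are bounded, then (II) holds.*

*Proof.* The first bound of Proposition 1 gives $1+2d\lambda\ge c/\rho$, so $\lambda\ge n$ for large $n$. Since $V=o(n^d)$, the other bounds apply and give $W\int\hat g\ge c\log n$. $\square$

If $\int\hat g\to\infty$, the error diverges. By passing to subsequences, it therefore suffices to prove our lower bounds for arbitrary sequences $\lambda$ in regime (II) with $\int\hat g$ bounded.

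## 3 Poisson TV-ICE in low light

### 3.1 Expansion of the recursion operator

We work with $w=\lambda u$ and $\tilde F(w)=\lambda F(w/\lambda)$, which also satisfies (1). At a pixel $x$, put
$$m=w(x),\quad p=v(x),\quad\beta=p/m,\quad\theta=1/\lambda,\quad\delta=\big(w(y)-w(x)\big)_{y\in\mathcal N_x}.$$
Then $\tilde F(w)(x)-w(x)$ has the sign of
$$J=2d^3\int_{-m}^\infty z\,(1+z/m)^p\,e^{-\theta z-\sum_i|z-\delta_i|}\,dz.$$

**Lemma 3.** *If $m\ge1$, $\beta+\theta\le1$ and $|\delta|:=\max_i|\delta_i|\le1$, then*
$$J=d\Delta_nw(x)+\beta-\theta+O\big(|\delta|^3+(\beta+\theta)(|\delta|+\beta+\theta)\big)+R,$$
*where $0\le R\le Cme^{-(2d-\theta)m}$. The constants depend only on $d$.*

*Proof.* Extend the integral to $\mathbb R$. For $p\ge1$, this costs nothing if we use the factor $(1+z/m)_+^p$. For $p=0$ we use the factor $1$, and the correction is $R$. In both cases, Taylor's formula shows that this factor times $e^{-\theta z}$ equals
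$$1+(\beta-\theta)z+O\big((\beta+\theta)^2z^2e^{|z|}\big).$$
For $p=1$, use here $0\le(1+t)_+-1-t\le t^2$.

Let $k(z)=e^{-\sum_i|z-\delta_i|}$ and $\bar\delta=\sum_i\delta_i=\Delta_nw(x)$. For $|z|>|\delta|$ we have $k(z)=e^{-2d|z|+\bar\delta\operatorname{sign}z}$. On the remaining interval these two functions differ by $O(|\delta|)$. Hence
$$\int_{\mathbb R} zk(z)\,dz=\frac{2\sinh\bar\delta}{(2d)^2}+O(|\delta|^3),\qquad\int_{\mathbb R} z^2k(z)\,dz=\frac1{2d^3}+O(|\delta|),$$
and the expansion follows. $\square$

### 3.2 Barriers

Call a function *smooth* if it is $C^\infty$ on $\mathbb R^d$, and even and $2$-periodic in each variable. Its samples at cell centers then satisfy the mirror condition. Define
$$\mathcal Ah=d\alpha\Delta h-1+f/h,\qquad b_n=\frac{\log\lambda}{2dW}.$$
Since $W\le\lambda\le Wn^d$ for large $n$, the sequence $b_n$ is bounded in both regimes, and tends to $0$ if $W/\log n\to\infty$.

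**Lemma 4.** *Assume (I) or (II), and $b_n\to b$. Let $h=h_n$ be smooth, with $c\le h\le C$ and with derivatives of orders $1$ to $3$ bounded by $C/(1+\alpha)$. Fix $\varepsilon>0$.*

*(i) If $\mathcal Ah\le-\varepsilon$ and $h\ge b+\varepsilon$ on $Q$, then $\hat g_{\rm ICE}\le h+o(1)$ uniformly.*

*(ii) If $\mathcal Ah\ge\varepsilon$ wherever $h\ge b-\varepsilon$, then $\hat g_{\rm ICE}\ge h-o(1)$ uniformly.*

*Proof.* We perturb the test function, in the spirit of [10]. Take $\sigma=1$ in case (i) and $\sigma=-1$ in case (ii). For a small constant $\eta>0$, let $\gamma=\eta^2/X$ and
$$w=Wh+\frac1{dW}\Big((1+\sigma\eta)\frac\xi h-\sigma\gamma\xi^2\Big).$$
The term linear in $\xi$ will cancel the individual photons, and the quadratic term will absorb the nonlinearity. By (4), $w=W(h+o(1))$.

*1) Error terms.* Put $\kappa=1/(1+\alpha)$ and $q(x)^2=\sum_{y\in\mathcal N_x}(\xi(y)-\xi(x))^2$. We have $q\le CY$, and $v\le CY$ by (3). Since $\kappa W^2\le\min(W^2,T)$, (4) gives
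$$\kappa X/n^2=o(\rho),\qquad\kappa^3W^4/n^3=o(\rho),\qquad q^3/W^2=o(\gamma q^2).$$
The first relation also gives
$$\frac{\kappa q}n=(\gamma q^2)^{1/2}\Big(\frac{\kappa^2}{\gamma n^2}\Big)^{1/2}=o(\rho+\gamma q^2).$$
Moreover $|\delta|\le C(\kappa W/n+q/W)=o(1)$ and $\beta+\theta=o(1)$. Thus Lemma 3 applies, and $W$ times its $O(\cdot)$ term is $o(v+\rho+\gamma q^2)$, uniformly in $x$.

*2) Main terms.* We have $W\theta=\rho$ and $W\beta=(1+o(1))v/h$. Taylor's formula, the discrete product rule and (3) give
$$\begin{aligned}
W^2\Delta_nh&=\rho\alpha\Delta h+o(\rho),\\
\Delta_n(\xi/h)&=(\rho f_n-v)/h+o(\rho)+O(\kappa X/n^2+\kappa q/n),\\
\gamma\Delta_n(\xi^2)&=\gamma q^2+2\gamma\xi\Delta_n\xi=\gamma q^2+O\big(\eta^2(v+\rho)\big).
\end{aligned}$$
Let $\overline{\mathcal Ah}$ be the cell average of $\mathcal Ah$. It differs by $o(1)$ from $d\alpha\Delta h-1+f_n/h$ evaluated at the cell center. Adding the terms, we obtain
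$$\sigma WJ\le\rho\big(\sigma\overline{\mathcal Ah}+C\eta\big)-v\Big(\frac\eta h-C\eta^2\Big)-\gamma q^2+o(v+\rho+\gamma q^2)+\sigma WR,$$
with $C$ independent of $\eta$.

In case (ii) the last term is nonpositive. In case (i), $m\ge(b+\varepsilon-o(1))W$ and $\lambda=e^{2db_nW}$, so
$$WR/\rho=\lambda R\le CWe^{-(2d\varepsilon-o(1))W}\to0.$$
For $\eta$ small and $n$ large, it follows that $\sigma J<0$ on every cell where $\sigma\mathcal Ah\le-\varepsilon$.

*3) Comparison.* Let $\hat w=W\hat g_{\rm ICE}$. In case (i), suppose that $\hat w-w$ has a positive maximum $a$ at $x$. By (1),
$$\hat w(x)=\tilde F(\hat w)(x)\le\tilde F(w)(x)+a<w(x)+a,$$
which is a contradiction.

In case (ii), suppose that $w-\hat w$ has a positive maximum $a$ at $x$. Proposition 1 gives $w(x)>\hat w(x)\ge(b-o(1))W$. Hence $h\ge b-\varepsilon$ on that cell, and $w(x)<\tilde F(w)(x)\le\hat w(x)+a$. This is again a contradiction. $\square$

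### 3.3 The limit images

**Lemma 5.** *Assume (II), $b_n\to b$ and $\alpha\to\alpha_*\in(0,\infty]$.*

*(i) If $\alpha_*=\infty$, then $\hat g_{\rm ICE}\to\max(1,b)$ uniformly.*

*(ii) If $\alpha_*<\infty$, then $b>0$, $\tau_n\to\tau=1/(d^2\alpha_*b^2)$, and $\hat g_{\rm ICE}\to g_{\tau,b}$ uniformly.*

*Proof.* By Riemann integrability, there are smooth functions $f^-\le f\le f^+$ with $\int(f^+-f^-)$ arbitrarily small. They can be taken between fixed positive constants.

(i) Choose $\int(f^+-f^-)\le\varepsilon$. Put $c^+=\max(1,b)+2\varepsilon$ and $c^-=1-2\varepsilon$. Let $\phi^\pm$ be smooth solutions of $d\Delta\phi^\pm=(\int f^\pm-f^\pm)/c^\pm$. The functions $h^\pm=c^\pm+\phi^\pm/\alpha$ satisfy
$$\mathcal Ah^+\le\frac{1+\varepsilon}{c^+}-1+o(1),\qquad\mathcal Ah^-\ge\frac{1-\varepsilon}{c^-}-1-o(1).$$
Lemma 4 gives $c^--o(1)\le\hat g\le c^++o(1)$, and Proposition 1 gives $\hat g\ge b-o(1)$. Let $\varepsilon\to0$.

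(ii) Here $T$ and $W^2$ are both of order $\log^2n$. Hence $\log\lambda\sim2\log n$ and $b_n\sim\log n/(dW)$, which proves the claims on $b$ and $\tau$. The weight in (2) equals $d\alpha_*/2$.

Extend $g=g_{\tau,b}$ by reflection. It solves an obstacle problem with constant obstacle and bounded right-hand side $r=1-f/g$. By classical regularity [11, Ch. IV], $g$ belongs to $W^{2,p}_{\rm loc}$ for all $p<\infty$, and almost everywhere
$$d\alpha_*\Delta g=r\,\mathbf 1_{\{g>b\}}\le r.\tag{5}$$

Suppose first that $f$ is continuous, and fix $0<\varepsilon<b/4$. Let $\tilde g$ be a radial mollification of $g$, and put $h^\pm=\tilde g\pm3\varepsilon$. Mollifying (5) at a sufficiently small radius gives $\mathcal Ah^+\le-c\varepsilon$ for large $n$, because $r$ is uniformly continuous and $\inf f>0$. Where $h^-\ge b-\varepsilon$, the whole mollification ball lies in $\{g>b\}$, so likewise $\mathcal Ah^-\ge c\varepsilon$. Lemma 4 gives the result as $\varepsilon\to0$.

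For general $f$, let $g^\pm$ solve (2) with $f^\pm$ in place of $f$. Since $\mathcal Ah$ increases with $f$, the same barriers give $g^--o(1)\le\hat g\le g^++o(1)$. As $f^\pm\to f$ in $L^1$, the functions $g^\pm$ have bounded integrals by coercivity and bounded Laplacians by (5). They are therefore precompact in $C^1$. Every limit solves (2), so $g^\pm\to g$ uniformly. $\square$

*Proof (of Theorem 1 for TV-ICE).* (a) In regime (I), $\alpha\to0$ and $b_n\to0$. Choose smooth positive $h^\pm$ with $h^-+\varepsilon\le f\le h^+-\varepsilon$ and $\int(h^+-h^-)\le3\varepsilon$. Lemma 4 traps $\hat g$ between them up to $o(1)$. Let $\varepsilon\to0$.

(b) Suppose that $\hat g\to f$ in $L^1$ along a subsequence. By Lemmas 2 and 5, $f$ is a.e. constant or equal to some $g_{\tau,b}$ with $b>0$. In the latter case $b\le\int f=1$, so $(1-t)f+t$ is admissible in (2) for $0<t<1$. This competitor changes $\ell$ by $O(t^2)$ and multiplies the Dirichlet term by $(1-t)^2$. Minimality forces $\nabla f=0$, contrary to the assumption.

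(c) In regime (II) we have $\alpha\ge c/\tau_n\to\infty$, so Lemma 5(i) applies along subsequences. $\square$

*Proof (of Theorem 2).* The assumption on $\lambda$ implies (II), $b_n\to b$ and $\alpha\to1/(d^2\tau b^2)\in(0,\infty]$. Lemma 5 gives the uniform limit, and hence the upper bound on $\mathrm{Err}_n$. By Lemma 2, every sequence of parameters with bounded error has a subsequence of this form, which gives the lower bound. $\square$

## 4 Poisson TV-LSE in low light

### 4.1 Entropy estimates

In this section $\hat g=\hat u_{\rm LSE}/\rho$. Let $\nu$ be the probability law on zero-mean images $z$ with density proportional to $e^{-\mathrm{TV}(z)}$. Let $P$ be the image of $da\otimes\nu$ under $(a,z)\mapsto a+z/W$. This infinite measure has density proportional to $e^{-W\mathrm{TV}(g)}$. The posterior law of $g=u/\rho$ is
$$\mu=Z^{-1}e^{-L}P,\qquad L(g)=N\int g-\sum_xv(x)\log g(x),$$
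where $L=+\infty$ unless $g>0$.

For a probability law $\mu'$, let $S(\mu')=\mathbb E_{\mu'}\log(d\mu'/dP)$. Nonnegativity of relative entropy gives
$$-\log Z=\mathbb E_\mu L+S(\mu)\le\mathbb E_{\mu'}L+S(\mu').\tag{6}$$
We measure the roughness of an image by
$$H(g)=\sum_e\min\big(|W\nabla_eg|^2,|W\nabla_eg|\big).$$

The next lemma is an instance of a known domination argument for Gaussian mixtures; see Sellke [12, Theorem 2.10]. We include the short proof.

**Lemma 6.** *If all $|t_e|\le\frac12$, then $\mathbb E_\nu\exp(\sum_et_e\nabla_ez)\le\exp(2\sum_et_e^2)$.*

*Proof.* The Laplace density is a mixture of centered Gaussians of variance $2s$, with $s$ standard exponential. Apply this on every edge. Given $(s_e)$, the vector $\nabla z$ consists of independent Gaussians conditioned to lie in a subspace. The conditional expectation in question is therefore at most $\exp(\sum_et_e^2s_e)$.

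By the matrix-tree theorem, the law of $(s_e)$ has density proportional to
$$\Big(\sum_{\mathcal T\text{ spanning tree}}\ \prod_{e\notin\mathcal T}s_e\Big)^{-1/2}$$
with respect to independent exponentials. This function is nonincreasing in each variable. Under a product measure, a nonincreasing and a nondecreasing function have nonpositive covariance (Harris's inequality). The expectation is thus at most $\prod_e(1-t_e^2)^{-1}\le\exp(2\sum_et_e^2)$. $\square$

We have $z(x)=\sum_e\nabla_eG(\cdot,x)\nabla_ez$. The coefficients are bounded by $1$, and their squares sum to $G(x,x)\le C\log n$. Lemma 6 and a union bound give a constant $C_0$ such that
$$\mathbb E_\nu z(x)^2\le C\log n,\qquad\nu(K)\ge\tfrac12\quad\text{for }K=\{\|z\|_\infty\le C_0\log n\}.\tag{7}$$

**Lemma 7.** *We have*
$$\tfrac18H(\hat g)\le S(\mu)+\int\hat g,\qquad L(\hat g)+\tfrac18H(\hat g)\le-\log Z+\int\hat g .$$

*Proof.* The quantity $S(\mu)+\int\hat g$ is the relative entropy of $\mu$ with respect to the probability measure $e^{-a}\mathbf 1_{a>0}P$. By the variational formula for entropy and Lemma 6, it is at least $\sum_e(t_eW\nabla_e\hat g-2t_e^2)$. Taking $t_e=\frac14\operatorname{sign}(\nabla_e\hat g)\min(1,|W\nabla_e\hat g|)$ proves the first inequality. The second follows from (6) and the convexity of $L$. $\square$

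**Lemma 8.** *Assume (I) or (II), and let $\phi:\mathbb R_+\to\mathbb R$ be a fixed Lipschitz function. Uniformly over images $g\ge0$,*
$$\sum_xv(x)\phi(g(x))=N\int f\phi(g)+o\Big(N+N\int g+H(g)\Big).$$

*Proof.* By (3), the error equals $(V-N)\int\phi(g)+\sum_e\nabla_e\xi\,\nabla_e\phi(g)$. The first term is $o(N+N\int g)$.

Multiplying (3) by $\xi$ and summing gives $\sum_e(\nabla_e\xi)^2\le X(V+N)\le3NX$. Split the edges according to whether $|W\nabla_eg|\le1$. By Cauchy–Schwarz, the second term is bounded in absolute value by
$$\frac CW\Big(\sqrt{NXH(g)}+YH(g)\Big),$$
which is $o(N+H(g))$ by (4). $\square$

### 4.2 Recovery above the threshold

*Proof (of Theorem 1(a) for TV-LSE).* Fix a smooth $h>0$, sampled at cell centers. In regime (I),
$$\sum_e(W\nabla_eh)^2\le CW^2n^{d-2}=C\alpha N=o(N).$$
Apply Lemma 8 with $\phi=\log$ on the range of $h$. Since $W/\log n\to\infty$, we get $L(h+a+z/W)=N\ell(h)+o(N)$, uniformly for $0\le a\le1/N$ and $z\in K$.

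Translate the integral defining $Z$ by $h$ and restrict it to these pairs $(a,z)$. Jensen's inequality gives
$$-\log Z\le\log(2N)+N\ell(h)+o(N)+\mathbb E_\nu\big[\mathrm{TV}(z+Wh)-\mathrm{TV}(z)\,\big|\,K\big].$$
By the symmetry $z\mapsto-z$, the last term equals
$$\sum_e\mathbb E_\nu\big[(|W\nabla_eh|-|\nabla_ez|)_+\,\big|\,K\big].$$
Under $\nu$, each $\nabla_ez$ has density at most $d$. Indeed, normalize $z$ to vanish at one end of $e$. The value at the other end, given all remaining values, has a $2d$-Lipschitz log-density. The last display is therefore at most $2d\sum_e(W\nabla_eh)^2=o(N)$, and
$$-\log Z\le N\ell(h)+o(N).$$

On the other hand, Lemma 8 with $\phi=\log(\cdot+\varepsilon)$ gives
$$L(\hat g)\ge N\big(\ell(\hat g+\varepsilon)-\varepsilon\big)-o\Big(N+N\int\hat g+H(\hat g)\Big).$$
Combining these bounds with Lemma 7, we obtain
$$\ell(\hat g+\varepsilon)\le\ell(h)+\varepsilon+o\Big(1+\int\hat g\Big).$$
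Since $\ell(g)\ge\frac12\int g-C$, the integral $\int\hat g$ is bounded. We may choose $\ell(h)$ arbitrarily close to $\ell(f)$. The elementary inequality $\ell(g)-\ell(f)\ge\int(\sqrt g-\sqrt f)^2$ then gives
$$\limsup_n\int\big(\sqrt{\hat g+\varepsilon}-\sqrt f\big)^2\le\varepsilon.$$
By Cauchy–Schwarz, letting $\varepsilon\to0$ proves $\hat g\to f$ in $L^1$. $\square$

### 4.3 Failure at and below the threshold

*Proof (of Theorem 1(b) and (c) for TV-LSE).* By Section 2.4, we may assume that (II) holds and that $\int\hat g$ is bounded.

*1) A flat competitor.* Fix a constant $B$ such that $B\ge1+C_0\log n/W$ for all large $n$. Let $\mu'$ be the law of $g'=a+z/W$, where $a$ is uniform on $[B,B+1/N]$ and $z$ independently has law $\nu(\cdot\mid K)$. Then
$$g'\ge1,\qquad L(g')\le BN+1,\qquad S(\mu')\le\log(2N).$$
By (6), $-\log Z\le CN$. Lemma 8 with $\phi=\log(1+\cdot)$ gives $-L(\hat g)\le CN+o(H(\hat g))$. Hence $H(\hat g)=O(N)$ by Lemma 7.

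The $L^1$ Poincaré inequality states that $\|g-\int g\|_1\le Cn^{1-d}\mathrm{TV}(g)$. Also $W\mathrm{TV}(g)\le\sqrt{dn^dH(g)}+H(g)$. Since $N=Tn^{d-2}$ and $W\ge c\log n$, these give
$$\Big\|\hat g-\int\hat g\Big\|_1\le C\sqrt{\tau_nH(\hat g)/N}+o(1).\tag{8}$$
If $\tau_n\to0$, the estimate is asymptotically constant. This proves (c).

*2) Interpolation towards the competitor.* For (b), suppose that $\hat g\to f$ in $L^1$ along a subsequence. We show that $H(\hat g)=o(N)$.

We use McCann's displacement convexity theorem [13]. Two absolutely continuous laws on a Euclidean space with finite second moments admit a coupling $(g,g')$ such that the negative differential entropy of $g_t=(1-t)g+tg'$ is convex in $t\in[0,1]$.

Apply this to $\mu$ and $\mu'$. As TV is convex, the law $\mu_t$ of $g_t$ satisfies $S(\mu_t)\le(1-t)S(\mu)+tS(\mu')$. By (6),
$$S(\mu)-S(\mu')\le\mathbb E\,\frac{L(g_t)-L(g)}t .$$
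The quotient decreases as $t\downarrow0$ and is bounded above by the integrable variable $L(g')-L(g)$. Monotone convergence gives
$$S(\mu)\le\log(2N)+BN+1-N\int\hat g+V-\sum_xv(x)\,\mathbb E\frac{g'(x)}{g(x)}.\tag{9}$$

By (7), $\mathbb E|g'(x)-B|=o(1)$ uniformly in $x$. Hence, by Cauchy–Schwarz,
$$\mathbb E\frac{g'(x)}{g(x)}\ge\frac{\big(\mathbb E\sqrt{g'(x)}\big)^2}{\hat g(x)}\ge\frac{B-o(1)}{\hat g(x)}.$$
Since $H(\hat g)=O(N)$ and $\hat g\to f$, Lemma 8 gives, for every $\varepsilon>0$,
$$\frac1N\sum_x\frac{v(x)}{\hat g(x)}\ge\frac1N\sum_x\frac{v(x)}{\hat g(x)+\varepsilon}\longrightarrow\int\frac f{f+\varepsilon}.$$
Letting $\varepsilon\to0$ shows that the last sum in (9) is at least $BN-o(N)$. Since $V-N\int\hat g=o(N)$, we obtain $S(\mu)\le o(N)$.

Lemma 7 now gives $H(\hat g)=o(N)$. By (8), $f$ is a.e. constant, contrary to the assumption. $\square$

## 5 Conclusion

For positive nonconstant scenes on fine grids, Poisson TV-ICE can be made consistent exactly when the exposure per pixel is much larger than $(\log n/n)^2$. Neither a better choice of $\lambda$ nor the exact posterior mean lowers this threshold. In this respect the two estimators are equivalent, which answers one form of the comparison question of [5]. The required number of photons is polylogarithmic in the plane, but grows polynomially with $n$ in dimension three and higher.

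We identified the critical limit only for TV-ICE. Whether TV-LSE converges to a problem of the form (2), and with which constants, remains open. So do the cases of scenes with totally dark regions and of isotropic TV.
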